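# Tight Path-length Bounds for Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** For adversarial bandits with a strongly observable feedback graph, Lee, Luo and Zhang (2020) proved regret $\tilde O(\sqrt{(\kappa+1)L_\star})$, where $\kappa$ is the clique partition number and $L_\star$ is the loss of the best arm. Zhang et al. (2026) replaced $\kappa+1$ by the independence number $\alpha$. We show that $L_\star$ can be replaced by the *squared path-length* of the best arm, $P_\star=\sum_t(\ell_{t,i^\star}-\ell_{t-1,i^\star})^2$. This quantity is at most $2L_\star$, and it can be bounded while $L_\star$ grows linearly. Specifically, we give an efficient algorithm with regret $\tilde O(\sqrt{mP_\star}+m)$, where $m\le\kappa+1$ is the size of the largest acyclic induced subgraph. For undirected graphs, $m=\alpha$. A matching lower bound holds for every strongly observable graph, up to logarithmic factors.

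We also obtain the minimum of this bound and $\tilde O(\sqrt{\alpha L_\star}+\alpha)$ with a single algorithm. Dependence on $P_\star$ requires an upper bound on it as input, and we prove that this is unavoidable. Without such input, our guarantee holds with the largest path-length of an arm in place of $P_\star$.

**Keywords:** multi-armed bandits, feedback graphs, path-length bounds, small-loss bounds.

## 1 Introduction

In bandits with graph feedback (Mannor and Shamir, 2011), a learner repeatedly plays one of $K$ arms and sees the losses of its out-neighbors in a directed graph. For strongly observable graphs, the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{\alpha T})$ (Alon et al., 2015).

Small-loss bounds replace $T$ by $L_\star$. The main theorem of Lee et al. (2020, Theorem 4) gave the first such bound for all strongly observable graphs: $\tilde O(\sqrt{(\kappa+1)L_\star}+(\kappa+\bar s)^2)$, where $\bar s$ counts the arms without a self-loop. Zhang et al. (2026) improved it to $\tilde O(\sqrt{\alpha L_\star}+\alpha)$, which is nearly optimal as a function of $L_\star$.

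These bounds help only when some arm has loss close to zero. If the best arm has loss $1/2$ in every round, they still give $\sqrt{\alpha T}$. We show that it suffices for the loss of the best arm to *change* little, however the other arms behave.

**Table 1.** Regret for strongly observable graphs, omitting logarithmic factors and additive terms. Our upper bounds use $P_\star$ for tuning. They are parameter-free when $P_\star$ is replaced by $P_{\max}$, the largest path-length of an arm.

| Graph | Lee et al. (2020) | Zhang et al. (2026) | **This work** | **Lower bound given $P_{\max}\le P$** |
|---|---|---|---|---|
| Undirected | $\sqrt{(\kappa+1)L_\star}$ | $\sqrt{\alpha L_\star}$ | $\sqrt{\alpha P_\star}$ | $\sqrt{\alpha P}$ |
| General | $\sqrt{(\kappa+1)L_\star}$ | $\sqrt{\alpha L_\star}$ | $\min\{\sqrt{\alpha L_\star},\sqrt{mP_\star}\}$ | $\sqrt{mP}$ |

Our contributions are the following (see Table 1).

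- (Section 3.2) We obtain regret $\tilde O(\sqrt{mP_\star}+m)$ for every strongly observable graph. Compared with Lee et al. (2020), this improves the graph parameter, the loss measure and the additive term. On undirected graphs it also improves on Zhang et al. (2026). For example, if the best arm's loss stays near $1/2$ and moves by $O(1/\sqrt T)$ per round, the guarantee drops from $\tilde O(\sqrt{\alpha T})$ to $\tilde O(\alpha)$.
- (Section 3.3) On directed graphs, $m$ can exceed $\alpha$. We give one algorithm that achieves the better of the path-length and small-loss bounds, without knowing $\alpha$, $m$ or $L_\star$.
- (Section 4) We prove an $\Omega(\sqrt{mP}+m)$ lower bound for each graph. Thus $\alpha$, which governs worst-case and small-loss regret, does not govern path-length regret: a transitive tournament with self-loops has $\alpha=1$ and $m=K$. We also show that adapting to an unknown $P_\star$ is impossible.

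The main new tool is a regularizer that does for a general graph what the log-barrier does for multi-armed bandits. It is a weighted entropy whose weights are built online, and it needs no clique partition.

**Related work.** Small-loss bounds for feedback graphs were first studied by Lykouris et al. (2018). We know of no earlier path-length bound for general feedback graphs. For multi-armed bandits, Wei and Luo (2018) obtained $\tilde O(K\sqrt{V_\star})$, where $V_\star=\sum_t|\ell_{t,i^\star}-\ell_{t-1,i^\star}|\ge P_\star$. Bubeck et al. (2019) obtained $\tilde O(\sqrt{K\sum_t\|\ell_t-\ell_{t-1}\|_\infty})$, and Zhang (2026) showed that the norms can be squared against an oblivious adversary. Up to logarithmic factors and an additive $K$, our bound with $m=K$ implies these three for oblivious adversaries.

We use several existing ideas:

- Replaying an arm more often after it has a small loss is due to Bubeck et al. (2019).
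- Second-order correction terms come from Steinhardt and Liang (2014) and Wei and Luo (2018).
- Shifting all estimates by that of an arm with probability above $1/2$ is from Lee et al. (2020).
- Weighted entropy appears, for example, in Chen et al. (2021). Erez and Koren (2021) built a graph regularizer from a clique cover.
- The parameter $m$ appears in upper bounds of Alon et al. (2017), and in contextual problems in Wen et al. (2024).
- The small-loss part of Section 3.3 uses the sampling rule of Zhang et al. (2026) and implicit exploration (Kocák et al., 2014).

## 2 Problem Setup and Notations

Let $K\ge2$ and $T\ge4$. A directed graph $G=([K],E)$ is fixed and known, and an oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$ the learner plays $i_t$, suffers $\ell_{t,i_t}$, and sees $\ell_{t,i}$ whenever $i_t\in N^{\rm in}(i)=\{j:(j,i)\in E\}$. Define
$$L_i=\sum_{t=1}^T\ell_{t,i},\qquad P_i=\sum_{t=2}^T(\ell_{t,i}-\ell_{t-1,i})^2,\qquad \mathrm{Reg}_i=\mathbb E\Big[\sum_{t=1}^T\ell_{t,i_t}\Big]-L_i .$$
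Let $i^\star$ minimize $L_i$, and write $L_\star$, $P_\star$ and $\mathrm{Reg}$ for the values at $i^\star$. Let $P_{\max}=\max_iP_i$. Since $(x-y)^2\le x+y$ on $[0,1]$, we have $P_i\le2L_i$. We also have $P_i\le4\min_\mu\sum_t(\ell_{t,i}-\mu)^2$, so path-length bounds imply variance bounds.

**Observability.** Let $S$ be the set of arms with a self-loop and $\bar S=[K]\setminus S$. Throughout, $G$ is *strongly observable*: each arm of $\bar S$ is seen by all other arms.

**Independent sets, cliques and acyclic sets.** Ignoring self-loops, $\alpha$ is the largest size of a set of arms that spans no edge, and $m$ is the largest size of a set that spans no directed cycle. The number $\kappa$ is the smallest number of bidirected cliques that partition $S$. An acyclic set contains at most one arm of each clique, and $\bar S$ is a clique. Hence $\alpha\le m\le\kappa+1$. If $E$ is symmetric, then $m=\alpha$.

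**Other notations.** Let $\Lambda=\ln(KT)\ge2$ and $\Omega=\{p\in\Delta(K):p_i\ge\frac1{KT}\ \forall i\}$, where $\Delta(K)$ is the simplex. Write $p(U)=\sum_{j\in U}p_j$, and define
$$N_i=\begin{cases}N^{\rm in}(i)\cap S,&i\in S,\\ [K]\setminus\{i\},&i\in\bar S,\end{cases}\qquad W_i(p)=\begin{cases}p(N_i),&i\in S,\\ \min_{j\in\bar S}(1-p_j),&i\in\bar S.\end{cases}$$
Every arm of $N_i$ sees $i$, and $W_i(p)\le p(N_i)$. We write $\mathrm{Var}_p$ and $\mathrm{Cov}_p$ for variance and covariance over an index drawn from $p$. The notation $\tilde O$ hides powers of $\Lambda$. Statements about running time treat one-dimensional root finding as exact.

## 3 Strongly Observable Graphs

We proceed in three steps.

- (Section 3.1) Build a regularizer that cancels the variance of importance weighting at a total price of $\tilde O(m/\eta)$.
- (Section 3.2) Play in blocks of two rounds, so that only the change of the comparator's loss within each block remains in the bound.
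- (Section 3.3) Alternate the resulting algorithm with a small-loss algorithm.

### 3.1 Slowing Down the Observers of a Poorly Observed Arm

An importance-weighted estimate for arm $i$ has second moment of order $1/W_i$. We would therefore like arm $i$ to have learning rate at most $\eta W_i$. The log-barrier ensures this, but at a price proportional to $K$.

We give arm $i$ the learning rate $\eta/c_i$. When $c_iW_i<1$, we increase the weights of *all observers of $i$*. Each such step is cheap, because these arms have small total probability. Moreover, their weights are then already large if they become poorly observed later. This is what limits the total price to $\tilde O(m)$.

Formally, a *test* is a pair $(i,N_i)$ with $i\in S$, or a pair $(i,N_j)$ with distinct $i,j\in\bar S$. Every test $(i,U)$ has $i\in U$.

> **Algorithm 1: Weighted Entropy with Raised Weights**
>
> **Input:** graph $G$ and $\eta>0$.
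>
> **Define:** $h(x)=x(\Lambda-\ln x)$ and $F(p)=\eta\langle Y,p\rangle-\sum_jc_jh(p_j)$.
>
> **Initialize:** $Y=\mathbf 0$, $c=2\cdot\mathbf 1$ and $\Gamma=4\Lambda$.
>
> For $k=1,2,\dots$:
> 1. Compute $p=\arg\min_\Omega F$.
> 2. While some test $(i,U)$ has $c_i\,p(U)<1$, perform a *raise*: add $2/c_i$ to $\Gamma$, then add $\frac1{2\Lambda}$ to $c_j$ for every $j\in U$, and recompute $p$.
> 3. Output $(p_k,c_k,\Gamma_k)=(p,c,\Gamma)$. Receive $y_k\in\mathbb R^K$ and add it to $Y$.

The counter $\Gamma$ records the price of the raises. Each minimization is a one-dimensional search (Eq. (1) below), so the following lemma also shows that the algorithm runs in polynomial time.

**Lemma 1.** *For any inputs $y_k$, Algorithm 1 performs at most $2(m+2)\Lambda KT$ raises in total, and $\Gamma\le16m\Lambda^2$ at all times.*

The next lemma allows estimates of either sign. Its stability term is
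$$Q(p,y)=\sum_ip_i(1-p_i)W_i(p)\,y_i^2,$$
which contains the desired factor $W_i$.

**Lemma 2.** *Suppose that $\eta W_i(p_k)|y_{k,i}|\le\frac13$ for all $k$ and $i$. Then for all $n\ge1$ and $u\in\Omega$,*
$$\sum_{k=1}^n\Big(\langle p_k-u,y_k\rangle-8\eta\,Q(p_k,y_k)\Big)\le\frac{\Gamma_n-\Lambda\langle u,c_n\rangle}{\eta}.$$

Both lemmas are proved in Appendix A.

### 3.2 $\tilde O(\sqrt{mP_\star})$ Regret Bound

In each block we draw two arms $I$ and $J$. We play $I$, and then either replay $I$ or switch to $J$. A replay shows how losses change over time, while a switch shows how they differ between arms. The stability term has one part for each of these.

We cancel the part due to differences between arms by favoring a replay when $I$ looks better than $J$. The difficulty is that playing $I$ need not reveal the loss of either arm. For a loss vector $a$, we therefore use
$$g(i,j)=a_i\mathbb 1\{i\in S\}-a_j\mathbb 1\{j\in\bar S\}\quad(i\ne j),\qquad g(i,i)=0 .$$
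Playing $i$ always reveals $g(i,j)$, and $g(i,j)-g(j,i)=a_i-a_j$. The part due to changes over time is moved onto the comparator by a correction term $v$.

> **Algorithm 2: Path-length Algorithm**
>
> **Input:** $G$ and $\eta\le\frac1{1600}$. Set $\theta=400\eta$ and $\rho=1000\eta$, and start Algorithm 1.
>
> For each block $k$, write $a=\ell_{2k-1}$, $b=\ell_{2k}$ and $d=b-a$. Let $r_j=b_j$ for $j\in S$ and $r_j=a_j$ for $j\in\bar S$.
> 1. Get $p=p_k$, draw $I,J\sim p$ independently, and play $I$.
> 2. Set $s=\frac12-\theta g(I,J)\in[\frac14,\frac34]$ and $o_i=\mathbb 1\{I\in N_i\}/p(N_i)$.
> 3. With probability $s$, play $I$ again and set
> $$\hat\ell_i=\frac{\sigma_io_id_i}{s},\qquad v_i=\frac{(1-p_i)o_id_i^2}{s},\qquad\text{where }\sigma_i=\begin{cases}1,&i\in S,\\2p_i-1,&i\in\bar S.\end{cases}$$
> 4. Otherwise, play $J$ and set $v=\mathbf 0$ and $\hat\ell_i=2x_i/(1-s)$, where
> $$x_i=\begin{cases}o_i(a_i-r_J),&i\in S,\\ \mathbb 1\{J\ne i\}\,\pi\,(b_i-r_J),&i\in\bar S,\end{cases}\qquad \pi=\begin{cases}1,&J\in S,\\ o_J,&J\in\bar S.\end{cases}$$
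> 5. Feed $y_k=\hat\ell+\rho v$ to Algorithm 1.
>
> If a single round remains at the end, play any arm.

**Lemma 3.** *Algorithm 2 uses only observed losses and satisfies the condition of Lemma 2. Let $B$ be its loss in a block. Conditionally on the past, for every $u\in\Omega$,*
$$\mathbb E[B]-\langle u,a+b\rangle\le\mathbb E\big[\langle p-u,y\rangle-8\eta Q(p,y)+\rho\langle u,v\rangle\big],\qquad \mathbb E[v_i]=(1-p_i)d_i^2.$$

Together with Lemmas 1 and 2, this gives our main result. See Appendix B for the proofs.

**Theorem 4.** *For every strongly observable graph and every $\eta\le\frac1{1600}$, Algorithm 2 guarantees, for all arms $i$,*
$$\mathrm{Reg}_i\le\frac{16\,m\ln^2(KT)}{\eta}+1000\,\eta P_i+3 .$$
*Choosing $\eta=\min\{\frac1{1600},\Lambda\sqrt{m/P_\star}\}$ gives $\mathrm{Reg}=O\big(\sqrt{mP_\star}\,\ln(KT)+m\ln^2(KT)\big)$.*

### 3.3 $\tilde O(\min\{\sqrt{\alpha L_\star},\sqrt{mP_\star}\})$ Regret Bound

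When $m$ is much larger than $\alpha$, the bound of Theorem 4 can exceed $\sqrt{\alpha L_\star}$. To get both bounds, we keep a regret budget $R$. We run Algorithm 2 for as long as observed quantities certify regret $\tilde O(R)$. We then do the same with a small-loss algorithm, and double $R$ once both have stopped.

The difficulty is that the first stopping rule must monitor the path-length of poorly observed arms, whose estimates are noisy. The noise for arm $i$ is of order $\Lambda c_i$, and the negative term in Lemma 2 pays for it. Appendix C gives the procedure (Algorithm 3) and its analysis.

**Theorem 5.** *Given only $G$, $T$ and any $P\in[P_\star,\infty]$, Algorithm 3 runs in polynomial time and guarantees*
$$\mathrm{Reg}=\tilde O\Big(\min\Big\{\sqrt{\alpha L_\star}+\alpha,\ \sqrt{m\min\{P,P_{\max}\}}+m\Big\}\Big).$$
*In particular, the choice $P=\infty$ needs no information about the losses.*

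## 4 Lower Bounds

The next theorem shows that both the parameter $m$ and the input $P$ are necessary.

**Theorem 6.** *Fix any strongly observable graph and any algorithm.*

*(a) If $P\ge1$ and $T\ge m(P+m)$, some loss sequence with $P_{\max}\le P$ forces $\mathrm{Reg}=\Omega(\sqrt{mP}+m)$.*

*(b) Let $R\ge m\ge2$, and suppose that the algorithm guarantees $\mathrm{Reg}\le R$ whenever $P_\star=0$. If $P\ge(64R/m)^2$ and $T\ge mP$, some loss sequence with $P_{\max}\le P$ forces $\mathrm{Reg}=\Omega(mP/R)$.*

Part (b) matches the trade-off between $m/\eta$ and $\eta P_i$ in Theorem 4. Taking $R=\tilde O(m)$ shows that no algorithm achieves $\tilde O(\sqrt{mP_\star}+m)$ for all values of $P_\star$ at once. This is in the spirit of the Pareto lower bound of Lattimore (2015).

The proof, in Appendix D, takes the arms of an acyclic set in order. Each arm fluctuates only during its own phase. By then, all of its other observers have become expensive, so the learner must pay for a separate test in each phase.

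## Conclusions and Open Problems

For every strongly observable graph and all sufficiently long horizons, the minimax regret under the constraint $P_\star\le P$, with $P\ge1$, is $\tilde\Theta(\sqrt{mP}+m)$. This rate can be achieved together with the best known small-loss rate. We have not optimized logarithmic factors. It also remains open to determine, for each directed graph, the rate when $L_\star$ and $P_\star$ are constrained jointly.

## Appendix A. Proofs for Section 3.1

**Proof of Lemma 1.** The *level* of a raise with test $(i,U)$ is the number $n$ of earlier raises whose set contained $i$. Just before such a raise, $c_i=2+\frac n{2\Lambda}$, so the raise adds $\frac{4\Lambda}{4\Lambda+n}$ to $\Gamma$.

We claim that for each integer $n\ge1$, at most $(m+2)n$ raises have level below $n$. Color these raises in chronological order with $n$ colors. Give a raise with test $(i,U)$ a color that is not used by any earlier raise whose set contains $i$. Such a color exists because the level is below $n$.

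Each color class is then a sequence $(i_1,U_1),(i_2,U_2),\dots$ with $i_l\notin U_k$ for $k<l$. Its arms are distinct, since $i_k\in U_k$.

- Among its arms in $S$, there is no edge from a later arm to an earlier one. They form an acyclic set, so there are at most $m$ of them.
- If $i_k\in\bar S$, then $U_k$ omits a single arm, so at most one element follows. Thus at most two arms of the class lie in $\bar S$.

This proves the claim.

A raise requires $c_i<1/p(U)\le KT$. Its level is therefore at most the largest integer $\bar n$ with $4\Lambda+\bar n<2\Lambda KT$. The claim with $n=\bar n+1$ bounds the number of raises.

Now sort the raises by level. By the claim, all raises after the first $(m+2)n$ have level at least $n$. Hence
$$\Gamma-4\Lambda\le(m+2)\sum_{n=0}^{\bar n}\frac{4\Lambda}{4\Lambda+n}\le(m+2)\Big(1+4\Lambda\ln\frac{KT}2\Big)\le4(m+2)\Lambda^2 .$$
Since $m+2\le3m$, we get $\Gamma\le16m\Lambda^2$. ∎

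**Proof of Lemma 2.** We track $\Phi=\min_\Omega F$. For $x\in[\frac1{KT},1]$ we have $\Lambda x\le h(x)\le2\Lambda x$. In particular, $\Phi\ge-4\Lambda$ initially.

*Effect of a raise.* By the KKT conditions, the unique minimizer of $F$ is given by
$$\ln p_j=\max\{-\Lambda,\ \Lambda-1-\zeta_j\},\qquad \zeta_j=\frac{\eta Y_j-\nu}{c_j},\tag{1}$$
where $\nu$ makes the coordinates sum to one. Since $p_j\le1$, we have $\zeta_j\ge\Lambda-1>0$.

Let primes denote values after the raise. With $\nu$ held fixed, replacing $c$ by $c'$ can only increase the coordinates in (1). Their sum is continuous and nondecreasing in $\nu$, and it tends to $1/T$ as $\nu\to-\infty$. We may therefore take $\nu'\le\nu$.

Put $\bar\zeta_j=\min\{\zeta_j,2\Lambda-1\}$, so that $\ln p_j=\Lambda-1-\bar\zeta_j$. Since $c_j\ge2$,
$$\zeta_j'\ge\frac{c_j}{c_j'}\zeta_j\ge\Big(1-\frac1{4\Lambda}\Big)\bar\zeta_j\ge\bar\zeta_j-\frac12 .$$
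Thus $p_j'\le e^{1/2}p_j\le2p_j$ for all $j$, and
$$\Phi'=F(p')-\frac1{2\Lambda}\sum_{j\in U}h(p'_j)\ge\Phi-p'(U)\ge\Phi-2p(U)\ge\Phi-\frac2{c_i}.$$
So a raise lowers $\Phi$ by no more than it increases $\Gamma$.

*Effect of adding $y$.* Let $p$ be the current output. First-order optimality gives, for all $x\in\Omega$,
$$F(x)\ge\Phi+\sum_ic_i\Big(x_i\ln\frac{x_i}{p_i}-x_i+p_i\Big).$$
Fix a scalar $z$ and set $w_i=\eta(y_i-z)/c_i$. Then $\eta\langle x-p,y\rangle=\sum_ic_iw_i(x_i-p_i)$. Adding this identity and minimizing over each $x_i>0$ separately, we find that the new minimum satisfies
$$\Phi'\ge\Phi+\eta\langle p,y\rangle-\sum_ic_ip_i(e^{-w_i}-1+w_i).$$
If all $|w_i|\le1$, the last sum is at most $\eta^2\Sigma$, where $\Sigma=\sum_ip_i(y_i-z)^2/c_i$. We now choose $z$ so that all $|w_i|\le1$ and $\Sigma\le8Q(p,y)$.

First, $c_iW_i\ge1$ whenever $p_i\le\frac12$. For $i\in S$, this holds because all tests pass. For $i\in\bar S$, the inequality $c_i(1-p_j)\ge1$ is a test when $j\in\bar S\setminus\{i\}$, and it follows from $c_i\ge2$ when $j=i$.

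(i) If all $p_i\le\frac12$, take $z=0$. Then $|w_i|\le\frac13$ and $\Sigma\le\sum_ip_iW_iy_i^2\le2Q(p,y)$.

(ii) If $p_j>\frac12$ for some $j$, take $z=y_j$. We have $W_i\le2W_j$ for all $i$. Indeed, $W_j>\frac12$ if $j\in S$, and $W_j=1-p_j\ge W_i$ if $j\in\bar S$. Hence $w_j=0$, and $|w_i|\le\eta W_i(|y_i|+|y_j|)\le1$ for $i\neq j$. Moreover,
$$\Sigma\le2\sum_{i\ne j}p_iW_iy_i^2+4(1-p_j)W_jy_j^2\le8Q(p,y).$$

*Conclusion.* Just after $y_n$ is added, the bounds above give
$$-\Gamma_n+\eta\sum_{k\le n}\big(\langle p_k,y_k\rangle-8\eta Q(p_k,y_k)\big)\le\Phi\le F(u)\le\eta\sum_{k\le n}\langle u,y_k\rangle-\Lambda\langle u,c_n\rangle .$$
Rearranging proves the lemma. ∎

## Appendix B. Proofs for Section 3.2

**Proof of Lemma 3.** We condition on the past. The adversary is oblivious, so $a$ and $b$ do not depend on the draws in the block.

*Observability.* On a replay, $o_i\ne0$ means that both $a_i$ and $b_i$ are seen. On a switch, consider a coordinate $x_i$ whose coefficient is nonzero.

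- If $i\in S$, then $I$ sees $a_i$. If $i\in\bar S$, then $J\ne i$ sees $b_i$.
- If $J\in S$, then $J$ sees $r_J=b_J$.
- If $J\in\bar S$, the nonzero coefficient forces $I\neq J$, either because $I\in N_i\subseteq S$ or because $o_J\ne0$. So $I$ sees $r_J=a_J$.

*Range.* We have $o_i\le1/W_i$ for all $i$, and $\pi\le1/W_i$ for $i\in\bar S$. Since $s\in[\frac14,\frac34]$ and $\rho\le1$, it follows that $|y_i|\le8/W_i$. The condition of Lemma 2 holds because $8\eta\le\frac13$.

*Means.* Given $(I,J)$, the factors $1/s$ and $1/(1-s)$ cancel the probabilities of the two branches. Also $\mathbb E[o_i]=1$ and $\mathbb E[\pi\mid J]=1$. Therefore $\mathbb E[v_i]=(1-p_i)d_i^2$ and $\mathbb E[\hat\ell_i]=2\mathbb E[x_i]+\sigma_id_i$.

For $i\in S$, independence gives $\mathbb E[x_i]=a_i-\langle p,r\rangle$. For $i\in\bar S$, using $r_i=a_i$,
$$\mathbb E[x_i]=\sum_{j\ne i}p_j(b_i-r_j)=a_i+(1-p_i)d_i-\langle p,r\rangle .$$
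In both cases, $\mathbb E[\hat\ell_i]=a_i+b_i-2\langle p,r\rangle$. Define
$$\mu=\frac{a+b}2,\qquad V=\mathrm{Var}_p(\mu),\qquad D=\sum_ip_i(1-p_i)d_i^2 .$$
The shift $2\langle p,r\rangle$ is the same for all arms, so
$$\langle p-u,a+b\rangle=\mathbb E\big[\langle p-u,y\rangle+\rho\langle u,v\rangle\big]-\rho D.\tag{2}$$

*Second moments.* On a replay, $|y_i|\le2o_i|d_i|/s$. On a switch, $|y_i|=2|x_i|/(1-s)$. Since $\mathbb E[o_i^2]\le1/W_i$,
$$W_i\,\mathbb E[y_i^2]\le16d_i^2+16W_i\,\mathbb E[x_i^2].$$
Each of $a_j,b_j,r_j$ equals $\mu_j\pm d_j/2$, and $\mathbb E[\pi^2\mid J]\le1/W_i$ for $i\in\bar S$. By the Cauchy–Schwarz inequality, for every $i$,
$$W_i\,\mathbb E[x_i^2]\le\sum_jp_j\Big(|\mu_i-\mu_j|+\tfrac{|d_i|}2+\tfrac{|d_j|}2\Big)^2\le\frac32\sum_jp_j\big((\mu_i-\mu_j)^2+d_i^2+d_j^2\big).$$
Multiply by $p_i(1-p_i)$ and sum over $i$. The three terms in the last sum contribute at most $2V$, $D$ and $2D$. For the third, we use $\sum_ip_i(1-p_i)\le1-p_j^2\le2(1-p_j)$. Consequently,
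$$\mathbb E[Q(p,y)]\le16D+24(2V+3D)=48V+88D.\tag{3}$$

*Gain from replaying.* Given $(I,J)$, the expected loss in the second round is $\frac12(b_I+b_J)-\theta g(I,J)(b_I-b_J)$. Since $I$ and $J$ are exchangeable,
$$\mathbb E[g(I,J)(b_I-b_J)]=\tfrac12\mathbb E[(a_I-a_J)(b_I-b_J)]=\mathrm{Cov}_p(a,b)=V-\tfrac14\mathrm{Var}_p(d).$$
Moreover, $\mathrm{Var}_p(d)=\frac12\sum_{i\ne j}p_ip_j(d_i-d_j)^2\le2D$. Hence
$$\mathbb E[B]\le\langle p,a+b\rangle-\theta V+\tfrac\theta2D.\tag{4}$$

By (3),
$$-\theta V+\tfrac\theta2D-\rho D=-400\eta V-800\eta D\le-8\eta\,\mathbb E[Q(p,y)].$$
Combining this with (2) and (4) completes the proof. ∎

**Proof of Theorem 4.** Take $u=(1-\frac1T)e_i+\frac1{KT}\mathbf 1\in\Omega$. Sum Lemma 3 over the blocks and apply Lemmas 1 and 2. The expected regret against $u$ on complete blocks is at most
$$\frac{16m\Lambda^2}\eta+\rho\sum_ju_jP_j\le\frac{16m\Lambda^2}\eta+\rho P_i+1 .$$
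A leftover round costs at most $1$, and $\sum_t\langle u,\ell_t\rangle\le L_i+1$. ∎

## Appendix C. Omitted Details for Section 3.3

### C.1 The Algorithm

We use the following sampling rule from Zhang et al. (2026, Lemma 2.1, Proposition 3.1, and the remainder bound preceding their Algorithm 1), applied to the subgraph induced by $S$. The case $|S|=1$ is immediate.

**Lemma 7** (Zhang et al., 2026). *Let $\bar p$ be a positive distribution on $S\neq\emptyset$, and let $\beta\in[\frac1T,1]$. One can compute in polynomial time a distribution $q$ on $S$ and a number $A\in[1,\bar A]$, where $\bar A=O(\alpha\Lambda)$, such that for all $\ell\in[0,1]^S$,*
$$\sum_{i\in S}\ell_i\Big(q_i-\bar p_i\frac{q(N_i)}{q(N_i)+\beta}\Big)\le\beta A\langle q,\ell\rangle+\frac3T .$$

Here $A=1+\sum_{i\in S}q_i/(q(N_i)+\frac1{|S|T})$.

Let $G^+$ be $G$ with all edges inside $S$ added. Its acyclic sets have size at most $2$, and in $G^+$ we have $W_i(p)=p(S)$ for $i\in S$. Below, $N_i$ always refers to the original graph $G$.

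> **Algorithm 3: Combining the Two Guarantees**
>
> **Input:** $G$ and $P$. Set $M=1$. For each epoch, with budget $R=32,64,128,\dots$, run the following two stages. Stop when the game ends.
>
> **Stage I.** Set $\eta=M/R$. If $\eta>\frac1{1600}$, go to Stage II. Otherwise, start a fresh run of Algorithm 2, subject to two rules.
>
> - (a) If $\Gamma_k>M$, do not play block $k$. Double $M$ and restart Stage I.
> - (b) If $\rho P>R$, and after block $k$ some arm $i$ has $\sum_{l\le k}v_{l,i}\ge R/\rho+16\Lambda c_{k,i}$, go to Stage II.
>
> **Stage II.** Start a fresh copy of Algorithm 1 on $G^+$ with $\eta=1/R$. In each round $t$:
> 1. Get $p$. Obtain $(q,A)$ from Lemma 7 with $\bar p_i=p_i/p(S)$ and $\beta=32\eta$. If $S=\emptyset$, set $A=1$.
> 2. Play $i\in S$ with probability $p(S)q_i$, and $i\in\bar S$ with probability $p_i$.
> 3. Feed Algorithm 1 the vector
> $$y_i=\frac{\ell_{t,i}\mathbb 1\{i_t\in N_i\}}{p(S)(q(N_i)+16\eta)}\ \ (i\in S),\qquad y_i=\frac{\ell_{t,i}\mathbb 1\{i_t\ne i\}}{1-p_i}\ \ (i\in\bar S).$$
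> 4. Set $X_t=A\big(\ell_{t,i_t}\mathbb 1\{i_t\in S\}+\sum_{i\in\bar S\setminus\{i_t\}}p_i\ell_{t,i}\big)$.
> 5. If $R<T$ and the sum of $X_t$ over this stage is at least $R^2$, end the epoch.

We always have $32\le R\le32T$, so $\beta$ lies in the range required by Lemma 7, and there are $O(\Lambda)$ epochs. By Lemma 1, $M\le\bar M:=32m\Lambda^2$, so rule (a) is applied $O(\Lambda)$ times in total. The running time is therefore polynomial.

### C.2 Analysis of the Two Stages

Fix $u=(1-\frac1T)e_{i^\star}+\frac1{KT}\mathbf 1$. In the next two lemmas, regret is measured against $u$, and we condition on the history at the start of the run or stage.

**Lemma 8.** *Each run in Stage I has expected regret at most $2R+2$. If $2\rho\min\{P,P_{\max}\}\le R$, then rule (b) ends the run with probability at most $1/T$.*

**Proof.** Let $\tau$ be the number of blocks played. Whether block $k$ is played is decided before its draws. If no block is played, the regret is at most $1$. Otherwise $\Gamma_\tau/\eta\le M/\eta=R$. Allowing for a leftover round, Lemmas 2 and 3 bound the expected regret by
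$$R+1+\mathbb E\Big\langle u,\ \rho\sum_{k\le\tau}v_k-\frac\Lambda\eta c_\tau\Big\rangle .$$

If $\rho P\le R$, the last term is at most $\rho P_\star+1\le R+1$.

Suppose instead that $\rho P>R$. We have $v_{k,i}\le4c_{k,i}$: for $i\in S$ the test $(i,N_i)$ gives $o_i\le c_{k,i}$, and for $i\in\bar S$ we have $v_{k,i}\le4$. Rule (b) did not apply before block $\tau$, and the weights never decrease. So for every $i$,
$$\rho\sum_{k\le\tau}v_{k,i}\le R+\rho(16\Lambda+4)c_{\tau,i}\le R+\frac\Lambda\eta c_{\tau,i}.$$
The last term is then at most $R$, which proves the first statement.

For the second statement, rule (b) is inactive if $\rho P\le R$. We may thus assume $2\rho P_{\max}\le R$. Consider the run without its stopping rules, fix $i$, and let
$$Z_k=\sum_{l\le k}(v_{l,i}-2d_{l,i}^2),\qquad \xi_k=\exp\Big(\frac{Z_k}{4c_{k,i}}\Big),\qquad \xi_0=1.$$
The weight $c_{k,i}$ is known before block $k$ and is nondecreasing in $k$. Using $e^x\le1+2x$ on $[0,1]$ and $\mathbb E[v_{k,i}\mid\text{past}]\le d_{k,i}^2$, we get
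$$\mathbb E[\xi_k\mid\text{past}]\le\exp\Big(\frac{Z_{k-1}}{4c_{k,i}}\Big)\le\max\{1,\xi_{k-1}\}.$$
Hence $\mathbb E[\xi_k]\le k$ for $k\ge1$. If arm $i$ triggers rule (b) at block $k$, then
$$Z_k\ge R/\rho-2P_i+16\Lambda c_{k,i}\ge16\Lambda c_{k,i},$$
so $\xi_k\ge(KT)^4$. By Markov's inequality and a union bound over $i$ and $k$, this happens with probability at most $KT^2(KT)^{-4}\le1/T$. ∎

**Lemma 9.** *Stage II has expected regret $O(\Lambda^2R+\bar A)$. In each of its rounds, $\mathbb E[X_t\mid\text{past}]\le\bar A\,\mathbb E[\ell_{t,i_t}\mid\text{past}]$.*

**Proof.** The second statement holds because each $i\in\bar S$ is played with probability $p_i$. The first is trivial if $R\ge T$, so assume $R<T$.

In this proof, $W_i$ and $Q$ refer to $G^+$. We have $\eta W_i|y_i|\le\frac1{16}$, so Lemma 2 applies. Fix a round and condition on the past. For $i\in S$, with $x=q(N_i)$,
$$\mathbb E\big[p_iy_i-8\eta p_i(1-p_i)W_iy_i^2\big]\ge p_i\ell_{t,i}\frac{x(x+8\eta)}{(x+16\eta)^2}\ge p_i\ell_{t,i}\frac{x}{x+32\eta}.$$
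For $i\in\bar S$, we have $\mathbb E[y_i]=\ell_{t,i}$ and $p_i(1-p_i)W_iy_i^2\le p_i\ell_{t,i}\mathbb 1\{i_t\ne i\}$. Also, $\mathbb E[y_i]\le\ell_{t,i}$ for every $i$. Combining these facts with Lemma 7, multiplied by $p(S)$, gives
$$\mathbb E[\ell_{t,i_t}]-\langle u,\ell_t\rangle\le\mathbb E\big[\langle p-u,y\rangle-8\eta Q(p,y)+32\eta X_t\big]+\frac3T .$$
Since $X_t\le2\bar A$, the sum of $X_t$ over the stage is at most $R^2+2\bar A$. Summing up to the end of the stage, and applying Lemmas 1 and 2 to $G^+$, bounds the expected regret by $32\Lambda^2R+32R+2\bar A+3$. ∎

### C.3 Proof of Theorem 5

By Lemmas 8 and 9, an epoch with budget $R$ has conditional expected regret $O(\Lambda^2R+\bar A)$. Let $R_{\rm last}$ be the budget of the last epoch started. The budgets sum to at most $2R_{\rm last}$, so
$$\mathrm{Reg}\le O\big(\Lambda^2\,\mathbb E[R_{\rm last}]+\Lambda\bar A\big).\tag{5}$$

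*Small-loss bound.* If $R_{\rm last}>32$, the previous epoch completed Stage II. Then $(R_{\rm last}/2)^2\le\sum_tX_t$, where we set $X_t=0$ in Stage I. Jensen's inequality and Lemma 9 give
$$\mathbb E[R_{\rm last}]\le32+2\sqrt{\bar A(L_\star+\mathrm{Reg})}.$$
Substituting into (5) and solving for $\mathrm{Reg}$ gives $\tilde O(\sqrt{\alpha L_\star}+\alpha)$.

*Path-length bound.* Let $\tilde P=\min\{P,P_{\max}\}$. Let $R^\circ$ be the smallest power of two that is at least $\max\{1600\bar M,(2000\bar M\tilde P)^{1/2}\}$.

Suppose that the epoch with budget $R^\circ$ is reached. Each of its $O(\Lambda)$ runs in Stage I has $\eta\le\frac1{1600}$ and $2\rho\tilde P\le R^\circ$. By Lemma 8, this epoch enters Stage II with probability $O(\Lambda/T)$. Since $R_{\rm last}\le32T$ always,
$$\mathbb E[R_{\rm last}]\le R^\circ+O(\Lambda).$$
As $\alpha\le m$, Eq. (5) gives $\tilde O(\sqrt{m\tilde P}+m)$. ∎

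## Appendix D. Proofs for Section 4

Assume first that $m\ge2$. Relabel the arms so that $[m]$ is acyclic and there is no edge from $j'$ to $j$ for $j<j'\le m$. Fix $\epsilon\in(0,\frac14]\cup\{\frac12\}$ and an integer $n\ge\frac1{32\epsilon^2}$ with $T>mn$. For $j\in[m-1]$, *phase $j$* consists of rounds $(j-1)n+1,\dots,jn$.

*Environment 0* is defined as follows.

- Arms outside $[m]$ always have loss $1$, and arm $m$ always has loss $\frac12$.
- Arm $j<m$ has loss $\frac12$ before phase $j$, independent Bernoulli$(\frac12+\epsilon)$ losses during phase $j$, and loss $1$ afterwards.

*Environment $j$* differs only in arm $j$. This arm has Bernoulli$(\frac12-\epsilon)$ losses during phase $j$ and loss $\frac12$ afterwards.

In all environments, $P_{\max}\le n+1$ surely, and $P_{\max}\le1$ if $\epsilon=\frac12$. Let $\mathcal R_0$ be the expected regret against arm $m$ in Environment 0. Let $\mathcal R_j$ be the expected regret against arm $j$ in Environment $j$.

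**Lemma 10.** *If $\mathcal R_0\le\frac m{256\epsilon}$, then $\mathcal R_j\ge\frac{\epsilon n}2$ for some $j\in[m-1]$.*

**Proof.** Let $C_j$ count the rounds of phase $j$ in which the learner plays outside $\{j+1,\dots,m\}$. During that phase, only these rounds can reveal the loss of arm $j$. In each environment, the comparator has the smallest mean loss in every round. Therefore
$$\mathcal R_0\ge\epsilon\sum_{j<m}\mathbb E_0[C_j],\qquad \mathcal R_j\ge\epsilon\big(n-\mathbb E_j[C_j]\big).$$
Since $m\le2(m-1)$, some $j$ has $\mathbb E_0[C_j]\le\frac1{128\epsilon^2}\le\frac n4$.

Let $\delta$ be the total variation distance between the histories in Environments $0$ and $j$ at the end of phase $j$.

- If $\epsilon\le\frac14$, each observation of arm $j$ in the phase contributes KL divergence $2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2$. The chain rule and Pinsker's inequality give $\delta\le\sqrt{8\epsilon^2\mathbb E_0[C_j]}\le\frac14$.
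- If $\epsilon=\frac12$, the two histories can be coupled to agree until the first round counted by $C_j$. So $\delta\le\mathbb E_0[C_j]\le\frac14$.

In both cases, $\mathbb E_j[C_j]\le\mathbb E_0[C_j]+n\delta\le n/2$, which proves the lemma. ∎

**Proof of Theorem 6.** A lower bound on the expected regret in a random environment also holds for some loss sequence in its support.

(a) Let $m\ge2$. Lemma 10 with $\epsilon=\frac12$ and $n=m$ forces regret at least $m/128$ with $P_{\max}\le1$. This suffices when $P<16m+2$. Otherwise, take $n=\lfloor P\rfloor-1\ge16m$ and $\epsilon=\sqrt{m/n}$. Lemma 10 then forces regret at least $\sqrt{mn}/256=\Omega(\sqrt{mP}+m)$.

If $m=1$, give two arms independent fair Bernoulli losses in the first $\lfloor P\rfloor$ rounds, and set all other losses to $1$. Then $P_{\max}\le P$, and the expected regret is at least $\frac12\mathbb E|L_1-L_2|=\Omega(\sqrt P)$.

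(b) Take $\epsilon=\frac m{256R}$ and $n=\lfloor P\rfloor-1\ge P/2\ge\frac1{32\epsilon^2}$. In Environment 0, every $j<m$ satisfies
$$L_j-L_m\ge-\frac n2+\frac{T-jn}2>0 .$$
So arm $m$ is surely the unique best arm, and $P_\star=0$. The assumed guarantee gives $\mathcal R_0\le R=\frac m{256\epsilon}$. By Lemma 10, some $j$ has $\mathcal R_j\ge\frac{\epsilon n}2\ge\frac{mP}{1024R}$. ∎
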